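# Phase-Trained Quantum Graph Convolutions: Spurious Minima and a Valley-Free Circuit

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quantum Linear Graph Convolution (QLGC) of San Sebastian Sein *et al.* [1] keeps its polynomial filter bounded by training quantum signal processing (QSP) phases in place of coefficients. For a fixed ansatz, the original problem is to minimize a linear function over a convex set. We ask what survives of this convexity after the change of variables. Among phase vectors of full degree, we characterize exactly those that are a non-global local minimum of some convex cost. The obstruction is a sign change of the imaginary part of the filter outside the spectral interval. It traps the QLGC even when the features equal the labels, and it can create barriers whose height does not decrease with the filter order. We then prove that generalized QSP, at essentially the same number of queries, creates no spurious valley for any continuous cost.

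## 1 Introduction

Quantum graph convolutional networks apply a polynomial of a graph operator to amplitude-encoded node features [2]. In the QLGC this polynomial is trainable, and it must stay bounded by one to be block-encoded. A gradient step on its coefficients can break the bound, so Ref. [1] proposes to train the QSP phases that generate it.

The trainability analysis of [1] concerns gradient variances and is carried out in the coefficients, and its experiments simulate the effective filter. The effect of moving to phases is therefore left open. There is reason for optimism: the cost is linear in the filter, the admissible real filters form a convex set, and there are about twice as many phases as coefficients. This work asks whether the phases create local minima that the filter problem does not have.

The closest earlier work concerns fitting phases to a given polynomial by least squares. Dong *et al.* [4] and Wang, Dong and Lin [5] found local minima numerically. The latter also classified the symmetric global minima and proved strong convexity near one of them for small targets. For generalized QSP [6, 7], Courtney [8] notes that he knows no proof of the absence of spurious minima even in one variable, and he reports numerical counterexamples in two variables [9]. Poppel *et al.* [10] study how training such circuits depends on the initialization.

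Several ideas below are borrowed. Constant controls are a known source of traps in quantum control [11, 12]. The link between openness of a parametrization and its local minima is developed in [13], and spurious valleys are studied in [14]. A related positive result for sums of squares is proved in [15].

The contributions are:

- An exact, data-independent criterion for a phase vector of full degree to trap some convex cost.
- Traps of the QLGC cost for a broad class of data, traps of arbitrarily poor quality, and traps of constant depth.
- Explicit traps of the least-squares objective of [4, 5] at every odd degree $p\ge3$.
- A proof that generalized QSP has no spurious valleys, and no spurious local minima apart from cancelling gates, with an example showing that this exception is needed.

Sec. 2 fixes the model, Sec. 3 gives the criterion, and Sec. 4 describes the traps. Sec. 5 presents the valley-free circuit and Sec. 6 concludes. All results are analytic, and the proofs are in the appendices.

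## 2 Phase-parametrized graph filters

### 2.1 The filter

Let $S$ be the block-encoded graph operator, a real symmetric $N\times N$ matrix with $\|S\|\le1$. Examples are the normalized adjacency matrix with self-loops $\hat A$, and the matrices $L/2$ and $I-L/2$, where $L=I-\hat A$.

The QLGC averages an even and an odd branch, to which we give independent phases. Up to fixed shifts of the phases, a branch of order $p\ge1$ acts at an eigenvalue $x$ as

$$
M_\phi(x)=e^{i\phi_1Z}W\cdots e^{i\phi_pZ}W=\begin{pmatrix}P_\phi& iQ_\phi\sqrt{1-x^2}\\ iQ_\phi^*\sqrt{1-x^2}&P_\phi^*\end{pmatrix},\qquad W=e^{iX\arccos x}.
$$

Here $X,Z$ are Pauli matrices and $*$ conjugates coefficients. A final factor $e^{i\phi_{p+1}Z}$ changes $P_\phi$ in the same way as a shift of $\phi_1$, so it is omitted. Write $P_\phi=a_\phi+ib_\phi$ with real polynomials $a_\phi,b_\phi$. Two facts from [3] are used.

**(F1)** A pair of complex polynomials $(P,Q)$ arises from some $M_\phi e^{i\phi_{p+1}Z}$ if and only if their degrees are at most $p$ and $p-1$, their parities are those of $p$ and $p-1$, and $PP^*+(1-x^2)QQ^*=1$.

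**(F2)** The polynomials $a_\phi$ fill the convex set $\mathcal K_p$ of real polynomials of degree at most $p$ and the parity of $p$ that are bounded by one on $[-1,1]$.

With the final factor included, the top coefficients of $P$ and $Q$ are

$$
2^{p-1}e^{i(\phi_1\pm\phi_{p+1})}\prod_{j=2}^p\cos\phi_j \tag{1}
$$

(see [5, Lemma 10]). We call $\phi$ *non-cancelling* if the product is nonzero, that is, if $P_\phi$ has full degree.

### 2.2 Cost function

Two classes and one feature suffice for the examples. A *data set* consists of a graph, labels $y\in\{\pm1\}^N$ and features $f\in\mathbb R^N$ with $\|f\|^2=N$. Node $v$ has feature state $f_v|0\rangle$ and one-hot label state $(|+\rangle+y_v|-\rangle)/\sqrt2$. Define a real measure $\mu$ on the spectrum of $S$ by $\int P\,d\mu=y^TP(S)f/N$.

Suppose the ansatz satisfies $U|0\rangle=|-\rangle$. Up to a positive factor, the overlap cost of [1] is then a sum over the two branches of

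$$
\mathcal L(\phi)=-J(\phi),\qquad J(\phi)=\int a_\phi\,d\mu .
$$

A *trap* is a local minimum that is not global. It is *nondegenerate* if its Hessian is positive definite. A *spurious valley* is a connected component of a sublevel set $\{\mathcal L\le\ell\}$ that contains no global minimizer. Every nondegenerate trap is a spurious valley.

**Note:** Training the ansatz does not remove the traps when the graph is regular and $\sum_vf_v=0$. In that case $\mathbf 1^TP(S)f=0$, and each branch contributes
$$
-\mathrm{Re}\Big(u\int P_\phi\,d\mu\Big)=-|u|\,J(\phi_1+\arg u,\phi_2,\dots,\phi_p),\qquad u=\langle-|U(\theta)|0\rangle .
$$
Since $J$ is a sinusoid in $\phi_1$, it is nonnegative at any local maximum. A trap of one branch, a global optimum of the other and $u=1$ therefore form a trap of the full model.

## 3 Which phases can be traps

The criterion is stated in the variable $s=x^2$, with the following notation.

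| | $a$ | $b$ | $Q$ | $w(s)$ | $\Delta(s)$ |
|---|---|---|---|---|---|
| $p$ odd | $x\tilde a(s)$ | $x\tilde b(s)$ | $\tilde q(s)$ | $s$ | $1-s$ |
| $p$ even | $\tilde a(s)$ | $\tilde b(s)$ | $x\tilde q(s)$ | $1$ | $s(1-s)$ |

Unitarity becomes

$$
1-w(\tilde a^2+\tilde b^2)=\Delta\,|\tilde q|^2\qquad\text{for all real }s. \tag{2}
$$

Let $E=\{s:\Delta(s)<0\}$. No squared eigenvalue of $S$ lies in $E$. A *twist* of $\phi$ is a point of $E$ at which $\tilde b$ changes sign and near which $w\tilde a^2\le1$. For odd $p$, this means a point $x>1$ at which $\mathrm{Im}\,P_\phi$ changes sign while $|\mathrm{Re}\,P_\phi|\le1$ nearby.

**Theorem 3.1.** *Let $\phi$ be non-cancelling. There is a continuous convex cost $\mathcal C:\mathcal K_p\to\mathbb R$ for which $\phi$ is a trap of $\phi'\mapsto\mathcal C(a_{\phi'})$ if and only if $\phi$ has a twist.*

The obstruction is visible in Eq. (2). On $E$, it forces $w\tilde a^2\ge1$ wherever $\tilde b=0$. A sign change of $\tilde b$ survives small changes of the phases, so every nearby filter inherits a constraint that is absent from $\mathcal K_p$. Appendix A shows that there is no other obstruction.

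The theorem also gives a certificate. If training ends at a non-cancelling local minimum with no twist, that minimum is global. The test for a twist uses neither the graph nor the data.

## 4 Traps of the overlap cost

Theorem 3.1 allows any convex cost. Twists also trap the linear cost of the QLGC.

### 4.1 Features equal to labels

**Theorem 4.1.** *Let $0\preceq S\preceq I$ and $f=y$, and suppose $\mu$ has at least two atoms in $(0,1]$. Let $p\ge5$ be odd, with*
$$
\frac{y^TSy}{N}\ge\frac1{2\cos(\pi/2p)} .
$$
*Then $\mathcal L$ has a nondegenerate trap whose cost exceeds the minimum by at least*
$$
\tfrac15\min_{s}\int x(x^2-s)^2\,d\mu>0 .
$$
*Gradient flow converges to this trap from a neighborhood of $(\pi/2,\dots,\pi/2)$, a point where $a_\phi=0$.*

The threshold is below $0.53$ and tends to $1/2$, and the bound on the gap does not depend on $p$. On a $k$-regular graph with $S=L/2$, the quantity $y^TSy/N$ is $k/(k+1)$ times the fraction of edges that join different classes. The theorem thus covers heterophilous data for $S=L/2$ and homophilous data for $S=I-L/2$.

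### 4.2 Poor traps and deep traps

In the next two theorems $S=\hat A$, the graph is regular, and $\sum_v f_v=0$.

**Theorem 4.2.** *For each integer $r\ge2$ there is one data set on which, for every odd $p\ge16r$, the cost has at least $r$ nondegenerate traps. At one of them $J<1/r$, whereas $\max J\ge1-1/(4r)$. The overlap of the even branch is at most $1/(8r)$.*

**Theorem 4.3.** *There are constants $c>0$ and $p_0$ with the following property. For each $p\ge p_0$ there are a data set and a phase vector $\phi^0$ such that $\max J\ge J(\phi^0)+c$, and every continuous path from $\phi^0$ to a global optimum contains a point with $J\le J(\phi^0)-c$.*

### 4.3 Interpreting the results

The traps above come from constant phase vectors. These generate dilated Chebyshev polynomials, and each oscillation pushed beyond $x=1$ is a twist. Adding layers removes none of the traps in Theorems 4.1 and 4.2. Those two theorems give no lower bound on the depth of a trap. Theorem 4.3 does, but its data set depends on $p$.

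The same vectors trap phase fitting. Let $\omega$ be the arcsine probability measure on $[-1,1]$, and let $T_j,U_j$ be the Chebyshev polynomials.

**Proposition 4.4.** *Let $h=\sum_jh_jT_j$ be an odd real polynomial with $h_1h_3<0$. There is $\tau_0>0$ such that, for $0<\tau<\tau_0$ and every odd $p\ge\deg h$, the objective $\frac12\int(a_\phi-\tau h)^2d\omega$ has a nondegenerate trap. At this trap $a_\phi=\tau h_1x+O(\tau^3)$, uniformly in $p$.*

By Gauss–Chebyshev quadrature this objective is proportional to that of [4, 5]. Splitting $\phi_1$ equally between the two ends makes the trap symmetric, so it is also a trap of their symmetric problem.

Theorems 4.1 and 4.2 and Proposition 4.4 are proved in Appendix B, and Theorem 4.3 in Appendix C.

## 5 A circuit without spurious valleys

The block encoding $U_S$ of [1] is Hermitian. If $\Pi$ projects onto the encoded block, then $\mathcal W=(2\Pi-I)U_S$ satisfies $\Pi\mathcal W^j\Pi=T_{|j|}(S)$ for all integers $j$ [16]. Generalized QSP [6, 7] alternates controlled applications of $\mathcal W$ with arbitrary gates $g_j\in SU(2)$ on the control qubit. At an eigenvalue $z$ of $\mathcal W$ it produces

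$$
F=\begin{pmatrix}F_1\\F_2\end{pmatrix}=g_nDg_{n-1}\cdots Dg_0\,e_1,\qquad D=\mathrm{diag}(z,1).
$$

Take $n=2p$ and replace $p$ of the factors $D$ by $z^{-1}D$, a controlled inverse. If $F_1=\sum_jc_jz^j$, the resulting graph filter is $P_g=\sum_jc_jT_{|j-p|}$. The circuit makes $2p$ controlled queries, against $2p-1$ for two branches of orders $p$ and $p-1$.

Let $\mathcal K_p^{\mathbb C}$ be the set of all complex polynomials of degree at most $p$ bounded by one on $[-1,1]$. Call $g$ *non-cancelling* if $(g_j)_{11}\ne0$ for $1\le j\le n-1$.

**Theorem 5.1.**

1. *Let $\Theta$ be a compact metric space of ansatz parameters, and let $\mathcal C$ be continuous on $\mathcal K_p^{\mathbb C}\times\Theta$. For every $\ell$, each connected component of $\{(g,\theta):\mathcal C(P_g,\theta)\le\ell\}$ maps onto a whole component of $\{(P,\theta):\mathcal C(P,\theta)\le\ell\}$.*
2. *A continuous convex function of $P_g$, or of $F_1$, has no spurious valley in $g$, and each of its non-cancelling local minima is global.*
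3. *Cancelling traps exist. For $n=4$, the cost $\|F_1-z^4\|^2$ in $L^2$ of the unit circle has one.*

By part 1, the gates add no valley to those of the coefficient model, even when the ansatz is trained jointly. The proof is in Appendix D.

## 6 Conclusion

Training QSP phases keeps a graph filter bounded, but it turns a convex problem into one with traps. For non-cancelling phases the only cause is a twist outside the spectral interval. Arbitrary single-qubit gates keep the filter bounded as well, and they create no spurious valley.

Three matters are not settled here. Theorem 3.1 does not classify cancelling phase vectors. The probability that a uniformly random start reaches a trap is not estimated. Finally, Theorem 5.1 is topological and gives no bound on training time.

# APPENDIX

## A Proof of the twist criterion

### A.1 A twist gives a trap

Choose a closed interval $I\subset E$ around the twist on which $w\tilde a^2\le1$, and at whose ends $\tilde b$ has opposite signs. Since $w>0$ on $E$, the cost $\mathcal C(a)=\max_Iw\tilde a^2$ is convex. For $\phi'$ near $\phi$, the polynomial $\tilde b_{\phi'}$ has a zero in $I$. Eq. (2) then gives $\mathcal C(a_{\phi'})\ge1=\mathcal C(a_\phi)$. As $\mathcal C(0)=0$, the point $\phi$ is a trap. ∎

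### A.2 Without a twist, segments lift

Suppose $\phi$ has no twist and $a=a_\phi$ does not minimize $\mathcal C$. By continuity there is $a_1\in\mathcal K_p$ with $\|a_1\|_\infty<1$ and $\mathcal C(a_1)<\mathcal C(a)$. Each $a_t=(1-t)a+ta_1$ with $0<t\le1$ then has smaller cost than $a$.

Put $n=\lfloor p/2\rfloor$. We construct real polynomials $\tilde b_t\to\tilde b$ of degree at most $n$ such that, for small $t$,

$$
R_t=\frac{1-w(\tilde a_t^2+\tilde b_t^2)}{\Delta}\quad\text{is a polynomial and is nonnegative on }\mathbb R. \tag{3}
$$

By Lemma E.1, $a_t$ is then generated by phases tending to $\phi$, so $\phi$ is not a local minimum. All constants below are independent of $t$.

By Eq. (1), $\Delta\tilde q$ has degree $n+1$. Let $s_i$ be its real zeros and $k_i$ their multiplicities, so that $\sum k_i\le n+1$. Eq. (2) gives $w(s_i)>0$. In particular, either $s_i\in(0,1)$ or $\Delta(s_i)\le0$. On a small fixed neighborhood of $s_i$, set

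$$
H_t=1/w-\tilde a_t^2=H+tV_t,\qquad\text{so that}\qquad (H-\tilde b^2)/\Delta=|\tilde q|^2/w .
$$

**Local solutions.** In the first three cases we find a smooth function $\beta$, tending to $\tilde b$ with all derivatives, such that

$$
(H_t-\beta^2)/\Delta\ge c|\tilde q|^2, \tag{4}
$$

and such that $\beta^2=H_t$ at $s_i$ if $\Delta(s_i)=0$.

*Case 1: $s_i\in(0,1)$.* Here $H_t$ is concave in $t$ and $H_1>0$, so $H_t\ge(1-t)H$. Take $\beta=\sqrt{1-t}\,\tilde b$.

*Case 2: $\Delta(s_i)\le0$ and $\tilde b(s_i)\ne0$.* Take $\beta=\tilde b\sqrt{1+tV_t/\tilde b^2}$, so that $H_t-\beta^2=H-\tilde b^2$.

*Case 3: $\Delta(s_i)=\tilde b(s_i)=0$.* At this point $|a|=1>|a_1|$, so $V_0(s_i)>0$. If $\tilde b\equiv0$, take $\beta=\sqrt{tV_t}$.

Otherwise use the coordinate $\tau=\pm(s-s_i)$ that is positive on $E$. The function $\Phi=\tilde b^2$ vanishes to some order $2r$, so $\Phi''\ge c\tau^{2r-2}$ nearby. Define a small $h>0$ by $\Phi(h)=tV_t(0)$, so that $t=\Theta(h^{2r})$, and take $\beta(\tau)=\tilde b(\tau+h)$. Then

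$$
\frac{(\beta^2-H_t)-(\tilde b^2-H)}{\tau}=\frac1\tau\int_0^\tau\!\!\int_0^h\Phi''(u+v)\,dv\,du-O(t)\ge c'h^{2r-1}-O(t)\ge0 .
$$

Since $\Delta/\tau<0$, Eq. (4) follows.

*Case 4: $s_i\in E$ and $\tilde b(s_i)=0$.* Take $\beta=\tilde b$ and introduce an offset $\eta_i=\pm t^{1/(2p+1)}$. The polynomial $wH$ has degree at most $p$. It is nonzero, since otherwise Eq. (2) would force $\tilde q=0$ on $(0,1)$. Hence $H$ has constant sign on each side of $s_i$. Because $\tilde b^2\ge H$ and $s_i$ is not a twist, the sign of $\eta_i$ can be chosen so that $\eta_i\tilde b>0$ wherever $H>0$ nearby.

In Cases 1–3 put $\eta_i=0$.

**Gluing.** Let $\delta=\delta(t)\to0$ bound every $|\eta_i|$ and every local $C^{n+1}$ norm of $\beta-\tilde b$. Hermite interpolation gives $\tilde b_t=\tilde b+O(\delta)$, of degree at most $n$, that agrees with $(1-\delta\Delta)\beta+\eta_i$ to order $k_i$ at each $s_i$.

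Near $s_i$, the quantities $|s-s_i|^{k_i}$ and $|\Delta\tilde q|$ are comparable. Taylor's theorem therefore gives

$$
\hat b:=\tilde b_t-\eta_i=\beta+\delta\Delta\big(-\beta+O(|\tilde q|)\big),
$$

and hence

$$
\frac{\beta^2-\hat b^2}{\Delta}\ge2\delta\beta^2-O(\delta)|\beta||\tilde q|-O(\delta^2)(\beta^2+|\tilde q|^2)\ge-O(\delta)|\tilde q|^2 . \tag{5}
$$

In Cases 1–3, adding Eqs. (4) and (5) shows that $R_t\ge0$ near $s_i$. At the zeros of $\Delta$ we have $\tilde b_t^2=\beta^2=H_t$, so $R_t$ is a polynomial.

In Case 4, Eqs. (2) and (5) give $\hat b^2\ge H$, and we need $\tilde b_t^2\ge H_t=H+O(t)$. There are three possibilities.

- If $H>0$, then $|\tilde b|\ge c|\tilde q|$, so $\hat b$ has the sign of $\tilde b$ and of $\eta_i$. Thus $\tilde b_t^2\ge H+\eta_i^2\ge H_t$.
- If $H\le0$ and $|\hat b|\le|\eta_i|/2$, then $\tilde b_t^2\ge\eta_i^2/4\ge H_t$.
- If $H\le0$ and $|\hat b|>|\eta_i|/2$, then $|s-s_i|\ge c|\eta_i|$, because $\hat b(s_i)=0$. So $H\le-c'|\eta_i|^p$ and $H_t\le0$.

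Finally, $R_t\to|\tilde q|^2$ coefficientwise and its degree is no larger. It is therefore positive outside the chosen neighborhoods for small $t$. This proves Eq. (3) and Theorem 3.1. ∎

## B Detailed calculations at constant phases

Let $p=2n+1$, and let every phase equal $\varphi$, where $\cos\varphi=(-1)^n\sigma$ and $0<\sigma<1$. Define

$$
x_j=\frac1\sigma\sin\frac{(2j-1)\pi}{2p},\qquad \rho(x)=x\prod_{j=1}^n\Big(1-\frac{x^2}{x_j^2}\Big)=\frac{x\cos(p\arcsin\sigma x)}{\sqrt{1-\sigma^2x^2}} .
$$

Let $G(\sigma)$ be the value of $J$ at this point.

**Lemma B.1.** *Here $a_\phi=\sin(p\arcsin\sigma x)$, $G'=p\int\rho\,d\mu$, and $\nabla J$ is parallel to $(1,\dots,1)$. If $G'(\sigma)=0$, the Hessian eigenvalue of $J$ in that direction has the sign of $G''(\sigma)$. The other eigenvalues, each occurring twice, are*

$$
\kappa_j=-\frac1\sigma\int\frac{1-x^2}{x_j^2-x^2}\,\rho(x)\,d\mu,\qquad j=1,\dots,n. \tag{6}
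$$

*Proof.* The function $a_\phi=\frac12\mathrm{Tr}\,M_\phi$ is invariant under cyclic shifts of $\phi$. At a constant vector its gradient therefore has equal entries, and its Hessian is circulant.

Write $V=e^{i\varphi Z}W=e^{i\alpha\,\nu\cdot(X,Y,Z)}$ with $\nu$ a unit vector. Since $V_{11}=xe^{i\varphi}$,
$$
\cos\alpha=x\cos\varphi,\qquad (1-\nu_z^2)\sin^2\alpha=1-x^2 .
$$
It follows that

$$
a_\phi=T_p(x\cos\varphi),\qquad b_\phi=x\sin\varphi\,U_{p-1}(x\cos\varphi), \tag{7}
$$

and this holds for even $p$ too. The claims about $a_\phi$ and $G$ follow.

Split $Z$ into its parts parallel and perpendicular to $\nu$. The Hessian entry of $a_\phi(x)$ at offset $0\le d<p$ is

$$
-\tfrac12\mathrm{Tr}(ZV^dZV^{p-d})=-\nu_z^2\cos p\alpha-(1-\nu_z^2)\cos\big((p-2d)\alpha\big).
$$

Summing two geometric series gives

$$
\sum_{d=0}^{p-1}\cos\big((p-2d)\alpha\big)e^{2\pi ikd/p}=-\frac{\sin p\alpha\,\sin\alpha\cos\alpha}{\cos^2\alpha-\cos^2(\pi k/p)} .
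$$

The eigenvalue of the mode $k\ne0$ is thus

$$
\frac{(1-x^2)\cos\alpha\;U_{p-1}(\cos\alpha)}{\cos^2\alpha-\cos^2(\pi k/p)} .
$$

Now $\cos\alpha\,U_{p-1}(\cos\alpha)=\sigma\rho(x)$, and $|\cos(\pi k/p)|$ takes each value $\sigma x_j$ twice. Integration gives Eq. (6). ∎

### B.1 Proof of Theorem 4.1

Here $\mu$ is a probability measure on $[0,1]$ with mean $y^TSy/N$. Put $\gamma=\pi/2p$ and $\sigma_*=\sin2\gamma$. For $\sigma\le\sigma_*$ and $j\ge2$ we have $x_j>1$.

**The critical point.** The second derivative of $\xi\mapsto\sin(p\arcsin\xi)$ at $\xi=\sin\psi$ has the sign of $\cos p\psi\sin\psi-p\sin p\psi\cos\psi$. This is negative for $0<p\psi\le\pi$. Hence $G''<0$ on $(0,\sigma_*]$, while $G'(0)>0$.

At $\sigma=\sigma_*$ we have $x_1=1/(2\cos\gamma)$. The function $\chi(x)=\rho(x)/(x_1-x)$ is a product of linear factors that are positive on $(0,1]$, so it is log-concave there. Moreover

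$$
\chi(1)=\frac1{(1-x_1)\cos2\gamma}>\frac2{\cos^2\gamma}>\frac{p\sin\gamma}{\cos^2\gamma}=\chi(x_1).
$$

Thus $\chi\le\chi(x_1)$ to the left of $x_1$ and $\chi\ge\chi(x_1)$ to the right. This means $\rho(x)\le\chi(x_1)(x_1-x)$ on $[0,1]$, and the hypothesis on the mean gives $G'(\sigma_*)\le0$. So $G'$ has exactly one zero $\sigma_0\in(0,\sigma_*]$. Fix $\sigma=\sigma_0$.

**The Hessian.** On $(0,1]$, the function $\rho$ has the sign of $x_1-x$. Since $\int\rho\,d\mu=0$ and there are two atoms in $(0,1]$, there are such atoms on both sides of $x_1$. In particular $x_1<1$.

For $j=1$ the integrand in Eq. (6) is nonnegative, and it is positive on $(0,1)$, so $\kappa_1<0$. For $j\ge2$, the function $r_j(x)=(1-x^2)/(x_j^2-x^2)$ is strictly decreasing on $[0,1]$, because $x_j>1$. Therefore

$$
-\sigma\kappa_j=\int\big(r_j(x)-r_j(x_1)\big)\rho(x)\,d\mu>0 .
$$

The point is a nondegenerate local maximum of $J$. The flow started at $\sigma=0$ keeps all phases equal and converges to $\sigma_0$. The basin of a nondegenerate maximum is open, so the same limit is reached from a neighborhood.

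**The gap.** On $[0,1]$, the angle $p\arcsin\sigma x$ lies in $[0,\pi]$ and equals $\pi/2$ at $x_1$. Its derivative is at least $p\sigma>p\sin\gamma\ge3/2$. Using $1-\cos u\ge4u^2/\pi^2$ for $|u|\le\pi/2$, we obtain

$$
1-a_\phi\ge\tfrac9{\pi^2}(x-x_1)^2\ge\tfrac15x(x^2-x_1^2)^2 .
$$

Hence $a_\phi+\frac15x(x^2-x_1^2)^2$ belongs to $\mathcal K_p$, and (F2) gives the stated gap. ∎

### B.2 Proof of Theorem 4.2

Put $\lambda=1/(8r)$ and use Lemma E.2 to realize

$$
\mu=\lambda\delta_1+\tfrac{1-\lambda}2(\delta_\lambda-\delta_{-\lambda}).
$$

An even filter has overlap $\lambda a(1)\le\lambda$. An odd filter has overlap $\lambda a(1)+(1-\lambda)a(\lambda)$. With $\sigma=\sin(t/p)$,

$$
G=\lambda\sin t+(1-\lambda)\sin\Omega(t),\qquad \Omega(t)=p\arcsin\big(\lambda\sin(t/p)\big).
$$

On $(0,2\pi r]$ we have $0<\Omega'\le\lambda$ and $\Omega''\le0$, so $\Omega\le\pi/4$. Consider the intervals $[2\pi i+\pi/2,\,2\pi i+\pi]$ for $0\le i<r$. On each, $dG/dt$ passes from positive to negative and $d^2G/dt^2<0$, so there is a nondegenerate maximum along the diagonal.

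At these points $\lambda<x_1$, because $\Omega<\pi/2$. The atom at $1$ contributes nothing to Eq. (6), so every $\kappa_j$ is negative.

The first of these $r$ maxima has $J\le(1+\pi)\lambda<1/r$, and all have $J\le\lambda+\sin(\pi/4)<1-2\lambda$. On the other hand, $\sigma=\sin(\pi/2p)/\lambda<1$ gives $a(\lambda)=1$, so $\max J\ge1-2\lambda$. ∎

### B.3 Proof of Proposition 4.4

Adding $\pi$ to $\phi_1$ negates $a_\phi$, so assume $h_1>0$. Put $t=p\sigma$. Since $x_j\ge(2j-1)/t$, we have, uniformly in $p$ and on $[-1,1]$,

$$
\partial_ta_\phi=\rho=x+O(t^2),\qquad \partial_t\rho=O(t),\qquad a_\phi=tx+O(t^3).
$$

For $t\le2\tau h_1$, the objective has first derivative $\frac12(t-\tau h_1)+O(\tau^3)$ and second derivative $\frac12+O(\tau^2)$ along the diagonal. It therefore has a critical point at $t=\tau h_1+O(\tau^3)$.

At that point put $d\mu=(\tau h-a_\phi)\,d\omega$, so that $\int\rho\,d\mu=0$. The term $\int\nabla a_\phi\nabla a_\phi^T d\omega$ of the Hessian acts only on the constant mode, so the other eigenvalues are $-\kappa_j$. Subtracting the constant $x_j^{-2}$ from the fraction in Eq. (6) gives

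$$
-\kappa_j=\frac{1-x_j^2}{\sigma x_j^4}\int\frac{x^2\rho}{1-x^2/x_j^2}\,d\mu=\frac{1-x_j^2}{\sigma x_j^4}\Big(\frac{\tau h_3}8+O(\tau^3)\Big)>0 .
$$

The objective is positive at this point, and its minimum is zero by (F2). ∎

## C Traps of constant depth

This appendix proves Theorem 4.3. Constants are independent of $p$, which is large.

Let $\phi^0$ have all entries equal to $\varphi=3\pi/2p$. For a polynomial $a$, write $\check a(t)=a\big(\cos(t/p)/\cos\varphi\big)$. The range $0\le t<3\pi/2$ corresponds to $x>1$, and $[3\pi/2,\,p\pi-3\pi/2]$ corresponds to $[-1,1]$. By Eq. (7), $\check a_{\phi^0}=\cos t$.

For $a\in\mathcal K_p$, the function $\check a$ is even, has exponential type at most one, and satisfies $|\check a|\le T_p(1/\cos\varphi)\le C$ on $\mathbb R$. By Bernstein's inequality its derivatives obey the same bound. Define

$$
e=\check a-\cos t,\qquad d_j=1-(-1)^j\check a(j\pi),\qquad \Gamma(a)=\sum_{2\le j\le p/2}\frac{d_j}{j^2},\qquad \Lambda(a)=1+\check a(\pi).
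$$

Both $\Gamma$ and $\Lambda$ are affine and vanish at $a_{\phi^0}$. For $2\le j\le p/2$ we have $d_j=|e(j\pi)|$.

**Lemma C.1.** *For $a\in\mathcal K_p$, $\ \|e\|_{C^2[0,4\pi]}\le C\sqrt{\Gamma(a)}$.*

*Proof.* The odd function $e(t)/\sin t$ is uniformly bounded on the centered squares of half-side $(j+\frac12)\pi$. Its partial fraction expansion gives

$$
e(t)=e(0)\frac{\sin t}t+e(\pi)\frac{2t\sin t}{\pi^2-t^2}+\sum_{j\ge2}(-1)^je(j\pi)\frac{2t\sin t}{t^2-j^2\pi^2}.
$$

Put $m=|e(0)|+|e(\pi)|$. The sequence $|e(j\pi)|$ is even and $p$-periodic, so the last sum has $C^2[0,4\pi]$ norm at most $C\Gamma+Cm/p^2$.

For $j=2,3$, the function $1-(-1)^j\check a$ is nonnegative within $\pi/2$ of $j\pi$ and has bounded $C^2$ norm. Hence $e'(j\pi)^2\le Cd_j$.

The derivatives of the first two basis functions at $j\pi$ are $(-1)^j/(j\pi)$ and $(-1)^j2j/(\pi(1-j^2))$. For $j=2,3$ they form an invertible matrix. Since $\Gamma$ is bounded, this gives $m\le C\sqrt\Gamma+Cm/p^2$, and the lemma follows for large $p$. ∎

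**The barrier.** Choose $\Gamma_0>0$ so that $\Gamma\le\Gamma_0$ implies $\|e\|_{C^2[0,4\pi]}\le1/4$. On $I=[3\pi/4,5\pi/4]$ we then have $\check a<0$ and $\check a''\ge1/4$, and $|\check a|<1$ at both ends. Since $a^2+b^2\ge1$ for $x>1$, the function $\check b$ cannot vanish at the ends of $I$.

At $\phi^0$ the two end values of $\check b$ have opposite signs, by Eq. (7). They keep these signs along any path from $\phi^0$ within $\{\Gamma\le\Gamma_0\}$. At each point of such a path, $\check b$ therefore has a zero in $I$, and there $\check a\le-1$. Strong convexity gives $-1\ge\check a(\pi)-2\check a'(\pi)^2$, that is,

$$
\Lambda\le2e'(\pi)^2\le C_1\Gamma
$$

for some constant $C_1\ge1$.

Put $\eta=1/(2C_1)$ and $\mathcal J=\eta\Lambda-\Gamma$. Along these paths $\mathcal J\le-\Gamma/2$. A path from $\phi^0$ to a point with $\mathcal J>0$ must thus first reach $\Gamma=\Gamma_0$, where $\mathcal J\le-\Gamma_0/2$.

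**The gap.** With $\xi=x\cos\varphi$, define the polynomial

$$
v=\frac{\xi(1-\xi^2)U_{p-1}(\xi)}{p\,(\xi^2-\cos^2(\pi/p))},\qquad \check v(t)=\frac{\sin t\,\sin(t/p)\cos(t/p)}{p\,(\sin^2(\pi/p)-\sin^2(t/p))}.
$$

It has degree $p$ and the parity of $p$, and $\check v(\pi)=1/2$. On $[3\pi/2,\,p\pi-3\pi/2]$ we have $p\sin(t/p)\ge3$ and $\sin^2(t/p)-\sin^2(\pi/p)\ge\frac13\sin^2(t/p)$. Hence $|\check v|\le|\sin t|$ there.

For $0<\epsilon<1$, the filter $(a_{\phi^0}+\epsilon v)/\sqrt{1+\epsilon^2}$ therefore lies in $\mathcal K_p$. It has $\Gamma\le\epsilon^2/2$ and $\Lambda\ge\epsilon/2$. Taking $\epsilon=\eta/2$ gives $\mathcal J\ge\eta^2/8$.

**The data set.** The linear part of $\mathcal J$ has norm at most $C$ for the supremum norm on $[-1,1]$. By the Hahn–Banach theorem it is represented by a measure of total variation at most $C$. Normalize this measure to total variation one.

Since $\mathcal K_p$ is compact, the normalized functional can be approximated uniformly on $\mathcal K_p$ by measures of the form in Lemma E.2. A sufficiently small error preserves half of the barrier and half of the gap, and it ensures that every global maximizer has $\mathcal J>0$. ∎

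## D Proof of Theorem 5.1

Let $\mathcal S_n$ be the set of $\mathbb C^2$-valued polynomials of degree at most $n$ with unit norm on the unit circle. Let $\mathcal B_n$ be the convex set of scalar polynomials of degree at most $n$ bounded by one there. The parametrization factors as

$$
SU(2)^{n+1}\longrightarrow\mathcal S_n\longrightarrow\mathcal B_n\longrightarrow\mathcal K_p^{\mathbb C},\qquad g\mapsto F\mapsto F_1\mapsto P_g .
$$

**The first map.** For $n=0$ it is a bijection. In general it is composed of the steps $(g,F')\mapsto gDF'$ from $SU(2)\times\mathcal S_{j-1}$ to $\mathcal S_j$, as in the layer stripping of [6, 7].

Let $u_0$ and $u_j$ be the coefficients of $1$ and $z^j$ in some $F\in\mathcal S_j$. They are orthogonal, because $|F|^2=1$ on the circle. The fibre over $F$ is parametrized by the gates $g$ with $ge_1\perp u_0$ and $ge_2\perp u_j$. This set is a circle, or all of $SU(2)$ if $u_0=u_j=0$. Each step is therefore surjective with connected fibres.

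**The second map.** It is surjective by the Fejér–Riesz theorem, and we show that it is open. Let $(F_1,F_2)\in\mathcal S_n$ and let $F_1^{(k)}\to F_1$ in $\mathcal B_n$. Choose any complementary polynomials and factor them as

$$
E_k=c_k\prod_{i=1}^n(u_{ik}z-v_{ik}),\qquad |u_{ik}|^2+|v_{ik}|^2=1 .
$$

Along a subsequence, $c_k$ and all the factors converge. The limit $E_\infty$ satisfies $|E_\infty|=|F_2|$ on the circle. If $F_2=0$, then $E_k\to F_2$.

Otherwise $E_\infty$ and $F_2$ have the same roots on the Riemann sphere, up to reflection in the circle. So $F_2$ is obtained from $E_\infty$ by replacing some factors $uz-v$ by $\bar vz-\bar u$ and multiplying by a unimodular constant. The same operations preserve $|E_k|$ on the circle and produce complementary polynomials that converge to $F_2$. Every convergent sequence thus has a subsequence that lifts, which proves openness.

**The third map.** It is linear, so its fibres are convex. For $z=e^{i\vartheta}$,
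$$
P_g(\cos\vartheta)=\tfrac12\big(z^{-p}F_1(z)+z^pF_1(1/z)\big),
$$
so its image lies in $\mathcal K_p^{\mathbb C}$. The choice $F_1=z^pP\big((z+1/z)/2\big)$ shows that it is onto.

**Part 1.** Openness and connectedness of fibres are preserved by taking the product with the identity of $\Theta$. Apply Lemma E.3 to each component of $\{\mathcal C\le\ell\}$.

**Part 2.** A convex function of $P_g$ is a convex function of $F_1$. Its nonempty sublevel sets in $\mathcal B_n$ are connected and contain a minimizer. Lemma E.3, applied to the first two maps, then excludes spurious valleys.

If $g$ is non-cancelling, the extreme coefficients at step $j$ are

$$
g_je_1\,(g_0)_{11}\prod_{i=1}^{j-1}(g_i)_{11}\qquad\text{and}\qquad g_je_2\,(g_0)_{21}\prod_{i=1}^{j-1}(g_i)_{22},
$$

and they are not both zero. The circle of admissible gates then depends continuously on the polynomial at every step. Hence $g\mapsto F_1$ sends neighborhoods of $g$ to neighborhoods in $\mathcal B_n$. A local minimum at $g$ is therefore a local minimum on $\mathcal B_n$, and so it is global.

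**Part 3.** Take $g_0=g_2=I$ and $g_1=g_3=g_4=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Then $F_1=0$ and the cost is $1$.

For nearby gates, put $\epsilon_1=|(g_1)_{11}|$ and $\epsilon_3=|(g_3)_{11}|$. In the expansion of the matrix product, every term of degree other than two contains a diagonal entry of $g_1$ or $g_3$. Collecting these terms gives

$$
|c_3|=\epsilon_1+o(\epsilon_1+\epsilon_3),\qquad |c_1|=\epsilon_3+o(\epsilon_1+\epsilon_3),\qquad |c_4|\le|(g_4)_{11}|\,\epsilon_1\epsilon_3 .
$$

Since $(g_4)_{11}\to0$, the cost near this point is at least $|c_1|^2+|c_3|^2+1-2|c_4|\ge1$. The global minimum is zero. ∎

## E Helper lemmas

**Lemma E.1.** *Let $\phi$ be non-cancelling. Let $\tilde a_t\to\tilde a$ and $\tilde b_t\to\tilde b$ be real polynomials of degree at most $\lfloor p/2\rfloor$ that satisfy Eq. (3). Then $a_t=a_{\phi_t}$ for some $\phi_t\to\phi$.*

*Proof.* The roots of $R_t$ form conjugate pairs, with real roots doubled, and they converge to the roots of $\tilde q\tilde q^*$. Choosing one root from each pair, and a suitable leading coefficient, gives $R_t=\tilde q_t\tilde q_t^*$ with $\tilde q_t\to\tilde q$. By (F1), the corresponding pair $(P_t,Q_t)$ is generated by $p+1$ phases.

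By Eq. (1), the ratio of the top coefficients determines the last phase continuously modulo $\pi$. A shift by $\pi$ can be moved into the first phase, so the last phase may be taken to tend to zero. Remove the last layer and repeat. All phases then converge to those of $\phi$, and finally the last phase is absorbed into the first. ∎

**Lemma E.2.** *Let $\lambda_i\in(-1,1]$ and $m_i$ be finitely many rational numbers with $\sum|m_i|=1$. Then $\sum m_i\delta_{\lambda_i}$ is the measure $\mu$ of a data set on a regular graph, with $S=\hat A$, $f\in\{\pm1\}^N$ and $\sum_v f_v=0$.*

*Proof.* Choose $k$ so that every $\alpha_i=(k+1)(1+\lambda_i)/2$ is an integer. Take two blocks of $2(k+1)$ nodes, labelled $+1$ and $-1$. Put an $(\alpha_i-1)$-regular graph inside each block and a $(k+1-\alpha_i)$-regular bipartite graph between them. The result is $k$-regular and satisfies $\hat Ay=\lambda_iy$. Set $f=\mathrm{sgn}(m_i)\,y$ on it, and take a disjoint union with numbers of copies proportional to $|m_i|$. ∎

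The last lemma is classical [17].

**Lemma E.3.** *Let $\Psi$ be a composition of continuous surjections between compact metric spaces, each of which is open or has connected fibres. If $K$ is closed and connected, every component of $\Psi^{-1}(K)$ maps onto $K$.*

*Proof.* The conclusion is preserved under composition, so consider a single map. If its fibres are connected, a separation of $\Psi^{-1}(K)$ would descend to a separation of $K$. Hence $\Psi^{-1}(K)$ is connected.

If the map is open, its restriction $\Psi^{-1}(K)\to K$ is both open and closed. Every nonempty clopen subset therefore maps onto $K$. A component is the intersection of the clopen sets that contain it, so by compactness it meets every fibre. ∎
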